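# No Spurious Modes and Polynomial-Time Langevin Sampling up to Symmetry in Large-Sample Bayesian ICA with Pólya-Type Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior of Bayesian independent component analysis (ICA) with the logistic likelihood, a standard non-log-concave benchmark for Langevin algorithms. We assume that each of the $d$ independent sources is a sum of independent Laplace variables and an optional Gaussian term. This covers logistic, Laplace and hyperbolic secant sources. We prove that, in every dimension, the only local minimizers of the population negative log-likelihood (the Infomax objective) are $2^dd!$ separating matrices, and all other critical points are strict saddles. This fails for general Gaussian scale mixtures.

Suppose also that the sources are uniformly non-Gaussian, the mixing matrix is well conditioned, and there are $n=\widetilde\Omega(d^7)$ observations. Then, with high probability, the posterior satisfies a Poincaré inequality with constant $O(d/n)$ on functions invariant under signed row permutations. Moreover, SVRG-LD from any well-conditioned start, followed by one random signed row permutation, is $\epsilon$-accurate in total variation after $O(n\log n)+\mathrm{poly}(d,\log n,1/\epsilon)$ stochastic gradient evaluations.

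## 1 INTRODUCTION

Langevin algorithms sample from $\pi\propto e^{-\gamma F}$, where $F=n^{-1}\sum_if_i$, by adding Gaussian noise to gradient steps. Zou et al. (2019) analyzed the variance-reduced versions SVRG-LD and SAGA-LD for smooth dissipative potentials. Their bound contains the factor $\exp(\widetilde O(D+\gamma))$, where $D$ is the dimension. Exponential dependence on $D$ cannot be avoided for general smooth targets (He and Zhang, 2025). This leaves open whether it is present in the models to which these algorithms are applied.

Bayesian ICA is a natural test of this question. It is a benchmark in Welling and Teh (2011), Dubey et al. (2016), Zou et al. (2019) and Mauri and Zanella (2024). Given $x_1,\dots,x_n\in\mathbb R^d$, the unknown is a matrix $W\in\mathbb R^{d\times d}$ with rows $w_j$. The logistic likelihood and a Gaussian prior give $\pi\propto e^{-nF}$ with

$$f_i(W)=-\log|\det W|+\sum_{j=1}^d\psi(w_j^\top x_i)+\frac{\lambda}{2n}|W|^2,\qquad \psi(y)=2\log\cosh(y/2).\tag{1.1}$$

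Here $D=d^2$ and $\gamma=n$, so the general bound would be exponential even in the sample size. In fact it does not apply, because the log-determinant is not smooth.

Some of the multimodality is harmless. Permuting the rows or changing their signs preserves $\pi$, and such a symmetry can be drawn directly. The real question is whether there are other modes. The population version of $F$ is the Infomax objective of Bell and Sejnowski (1995). To our knowledge, its local minimizers have not previously been classified in general dimension, even for logistic sources.

We give this classification. At a critical point, the entrywise product of $W$ and $W^{-\top}$ is doubly stochastic. We select an extremal entry and build a perturbation of rank at most two through it. The loss in the other rows is then outweighed by a gain in the selected row. This comparison reduces to an inequality for Mills' ratio.

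**Our Contributions** The results hold for the sources and data described in Assumptions 4.1 and 4.2.

- The Infomax objective has no spurious local minimizers, and each of its other critical points has a Hessian eigenvalue at most $-c/d$. With high probability the same holds for $F$ when $n=\widetilde\Omega(d^5)$. An example with $d=7$ shows that the source class cannot be enlarged to all Gaussian scale mixtures.
- When $n=\Omega(d^7)$, with high probability the Poincaré constant of $\pi$ on symmetric functions is $O(d/n)$.
- When $n=\widetilde\Omega(d^7)$, with high probability SVRG-LD samples $\pi$ up to symmetry from any well-conditioned start. It uses $O(\log n)$ full gradients and $\mathrm{poly}(d,\log n,1/\epsilon)$ further component gradients.

**Notation** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The group of signed permutation matrices is $\mathcal G$. A function is *symmetric* if $f(SW)=f(W)$ for all $S\in\mathcal G$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the parameters $\theta,\kappa$ below. They may change from line to line. A tilde hides powers of $\log(n/\epsilon)$. Throughout, $n\ge3$.

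## 2 RELATED WORK

Raginsky et al. (2017) and Zou et al. (2019) treat dissipative potentials through an exponentially large bound on the log-Sobolev constant. Later finite-sum results take that constant as a parameter (Kinoshita and Suzuki, 2022; Chen et al., 2026). The ICA posterior has no finite log-Sobolev or Poincaré constant, since its density vanishes to order $n$ between the two signs of $\det W$. Table 1 compares the guarantees.

Table 1: Gradient complexities for non-log-concave finite sums. Here $\varkappa$ is the product of the smoothness and log-Sobolev constants.

| Result | Setting and metric | Complexity |
|---|---|---|
| Zou et al. (2019) | smooth, dissipative; $\mathcal W_2$ | $\widetilde O(n+n^{3/4}\epsilon^{-2}+n^{1/2}\epsilon^{-4})\,e^{\widetilde O(D+\gamma)}$ |
| Chen et al. (2026) | smooth, log-Sobolev; TV | $\widetilde O(n+\varkappa\sqrt{nD})$ |
| **This paper** | ICA under Assumptions 4.1 and 4.2, $n=\widetilde\Omega(d^7)$; TV | $O(n\log n)+\widetilde O(d^{16}\epsilon^{-4})$ |

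Polynomial-time samplers are known for several structured multimodal targets. These include Gaussian mixtures (Lee et al., 2018), approximately low-rank Ising models (Koehler et al., 2022), and power posteriors of symmetric mixtures, where Mou et al. (2019) also use a symmetry move. Li and Erdogdu (2023) derive functional inequalities from a strict saddle property.

For ICA, Cardoso (1997) identified Infomax with maximum likelihood, and Amari et al. (1997) gave conditions for the local stability of separating matrices. The global results we know of concern the extraction of one source (Benveniste et al., 1980; Delfosse and Loubaton, 1995; Palmer et al., 2010) or objectives built from fourth moments (Ge et al., 2015). Moment methods give polynomial-time point estimates from about $d^2$ observations (Auddy and Yuan, 2023), but they do not describe the likelihood landscape.

Zhai et al. (2020) raised the analogous question for the entrywise $\ell_4$ norm on the orthogonal group. We recall a recent preprint that settles that quartic case by a rank-two rotation through the largest entry, although we cannot supply the reference. Our perturbation is an analogue for general invertible matrices, and we claim no priority for the device.

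We also borrow the following ideas:

- conditioning on the variances of Gaussian scale mixtures (Eskenazis et al., 2018);
- transferring a landscape from population to sample (Mei et al., 2018);
- localizing a Dirichlet form (Simon, 1983);
- coupling two trajectories near a saddle (Jin et al., 2017).

## 3 REVIEW OF SVRG-LD

Algorithm 1 is the method of Dubey et al. (2016) with $\gamma=n$. The only addition is the last line, which is unnecessary when one evaluates a symmetric function of the output.

**Algorithm 1** SVRG-LD with a final symmetrization

1. **Input:** start $W_0$, step size $\eta$, batch size $B$, epoch length $m$, number of epochs $N$.
2. For $k=0,\dots,Nm-1$:
   - If $m$ divides $k$, set $\widetilde W=W_k$ and compute $\nabla F(\widetilde W)$.
   - Draw $B$ indices uniformly with replacement, and let $F_k$ be the average of these components.
   - Set $\widetilde\nabla_k=\nabla F_k(W_k)-\nabla F_k(\widetilde W)+\nabla F(\widetilde W)$.
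   - Set $W_{k+1}=W_k-\eta\widetilde\nabla_k+\sqrt{2\eta/n}\,\Xi_k$, where $\Xi_k$ has independent standard normal entries.
3. **Output:** $SW_{Nm}$, with $S$ uniform on $\mathcal G$.

## 4 MAIN THEORY

We first state the assumptions on the sources and the data.

**Assumption 4.1** (Pólya-type sources). The sources are $s_k=\sqrt{v_k}\,\xi_k$, $k=1,\dots,d$, where

$$v_k=\beta_{k0}+\sum_{l\ge1}\beta_{kl}E_{kl},\qquad \beta_{kl}\ge0,\qquad \sum_{l\ge0}\beta_{kl}=1,\qquad \beta_{k1}\ge\theta>0.$$

The $\xi_k$ are standard normal, the $E_{kl}$ are standard exponential, and all are independent.

Equivalently, $s_k$ has characteristic function $e^{-\beta_{k0}t^2/2}\prod_{l\ge1}(1+\beta_{kl}t^2/2)^{-1}$. These are the non-Gaussian symmetric Pólya frequency laws with unit variance. The Laplace law has $\theta=1$. The product formulas for $\sinh$ and $\cosh$ give $\theta=6/\pi^2$ for the logistic law and $\theta=8/\pi^2$ for the hyperbolic secant law. The sources may have different laws, so the likelihood may be misspecified.

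**Assumption 4.2** (Data). The $x_i$ are independent copies of $x=As$, where $\|A\|,\|A^{-1}\|\le\kappa$. The prior satisfies $0\le\lambda\le\kappa$.

### 4.1 Landscape of the Likelihood

The population objective is

$$L(W)=-\log|\det W|+\sum_j\mathbb E\,\psi(w_j^\top x).$$

Let $\alpha_k>0$ be the unique solution of $\mathbb E[\alpha s_k\psi'(\alpha s_k)]=1$, and let $W^*=\mathrm{diag}(\alpha_k)A^{-1}$.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, there are constants $c,C,r>0$ such that the following hold for every $d$.

(i) Each $SW^*$, $S\in\mathcal G$, is a critical point. The balls of radius $2r$ around these points are disjoint, and $cI\preceq\nabla^2L\preceq CI$ on them.

(ii) If $|\nabla L(W)|\le cd^{-3/2}$, then $\|W\|,\|W^{-1}\|\le C$, and

$$\min_{S\in\mathcal G}|W-SW^*|\le C|\nabla L(W)|\qquad\text{or}\qquad\lambda_{\min}(\nabla^2L(W))\le-c/d.$$

In particular, the local minimizers of $L$ are exactly the matrices $SW^*$.

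The last sentence involves no constants, so it holds for every invertible $A$.

**Corollary 4.4.** Under the same assumptions, let $n\ge Cd^5\log n$. With probability at least $1-1/n$, there is a matrix $\widehat W$ with $|\widehat W-W^*|\le Cd\sqrt{\log n/n}$ such that Theorem 4.3 holds with $(F,\widehat W,r)$ in place of $(L,W^*,2r)$.

We call the matrices $S\widehat W$ the *modes*. The next result shows that super-Gaussianity alone does not imply Theorem 4.3.

**Proposition 4.5.** For $d=7$, there are i.i.d. sources, each a mixture of two centered Gaussians, for which $L$ has a local minimizer that does not separate the sources.

### 4.2 Poincaré Inequality up to Symmetry

**Theorem 4.6.** Under Assumptions 4.1 and 4.2, let $n\ge Cd^7$. With probability at least $1-1/n$ over the data, every bounded Lipschitz symmetric function $f$ satisfies

$$\mathrm{Var}_\pi(f)\le\frac{Cd}{n}\,\mathbb E_\pi|\nabla f|^2.$$

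Thus the diffusion $\mathrm dW=-\nabla F(W)\,\mathrm dt+\sqrt{2/n}\,\mathrm dB(t)$ has relaxation time $O(d)$ on symmetric functions.

### 4.3 Convergence Guarantee for SVRG-LD

**Theorem 4.7.** Under Assumptions 4.1 and 4.2, let $\epsilon\in(0,1)$, $\ell=\log(n/\epsilon)$ and $n\ge Cd^7\ell^5$. With suitable constants, set

$$\eta\asymp\epsilon^2/d^2,\qquad m\eta\asymp d^5\ell^4,\qquad B\asymp d^9\ell^9/\epsilon^2,\qquad N=\lceil\log_2n\rceil+2.$$

With probability at least $1-1/n$ over the data, the following holds for every $W_0$ with $\|W_0\|,\|W_0^{-1}\|\le\kappa$. The law of the output of Algorithm 1 is within total variation distance $\epsilon$ of $\pi$. The same is true if $\widetilde\nabla_k$ is replaced by $\nabla F(W_k)$.

**Corollary 4.8.** In the setting of Theorem 4.7, the gradient complexity of SVRG-LD is $O(n\log n+d^{16}\ell^{14}\epsilon^{-4})$. The full-gradient version takes $O(d^7\ell^5\epsilon^{-2})$ iterations.

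**Remark 4.9.** The exponents are not optimized. The required sample size is well above that of moment-based point estimators, and above the sizes used in the experiments of Zou et al. (2019). The theorem establishes polynomial cost without tempering or a preliminary estimator.

## 5 CONCLUSIONS AND FUTURE WORK

For Pólya-type sources, all local optima of the population ICA likelihood are related by symmetry. With polynomially many observations, SVRG-LD therefore samples the posterior up to symmetry in polynomial time. It remains open to find the smallest sample size for which this holds, and to characterize the source laws that produce no spurious modes.

## A Proof of the Main Results

### A.1 Proof of Theorem 4.3

Up to an additive constant, $L(W)$ is the objective for $A=I$ evaluated at $WA$. The map $W\mapsto WA$ distorts distances by at most $\kappa$, so we may assume $A=I$.

Put $\phi(w)=\mathbb E\,\psi(w^\top s)$. Since $\mathrm{Var}(v_k)\le1$, we have $\mathbb E(w^\top s)^4\le6|w|^4$. Hölder's inequality then gives $\mathbb E|w^\top s|\ge|w|/\sqrt6$. The first four derivatives of $\psi$ are bounded, so the first three derivatives of $\phi$ have operator norm at most $C$. From $|y|-1\le y\psi'(y)\le y^2/2$ we get

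$$|w|/\sqrt6-1\le\Gamma(w):=\langle\nabla\phi(w),w\rangle\le|w|^2/2.\tag{A.1}$$

The Hessian of $L$ in a direction $\Delta$ with rows $\Delta_j$ is

$$Q(\Delta)=\mathrm{tr}\big((\Delta W^{-1})^2\big)+\sum_j\Delta_j^\top\nabla^2\phi(w_j)\Delta_j.\tag{A.2}$$

The following lemma contains the key estimate on a single row.

**Lemma A.1.** For each $|w|\le10$ there are numbers $\bar a,a_1,\dots,a_d$ such that, for all $k$ and all $u\in\mathbb R^d$:

(a) $\partial_k\phi(w)=a_kw_k$ and $c\le a_k\le\bar a\le1/2$, where $\bar a=\mathbb E\,\psi''(w^\top s)$;

(b) $cw_k^2\le\bar a-a_k\le Cw_k^2$;

(c) $u^\top\nabla^2\phi(w)u\le\sum_la_lu_l^2-(\bar a-a_k+cw_k^2)\,u_k^2$.

For the row $w_j$, we denote these numbers by $\bar a_j$ and $a_{jk}$.

*Proof of Theorem 4.3.* **Step 1: the separating matrices.** By (A.1), $\sqrt2\le\alpha_j\le5$. At $W^*$ we have $a_{jj}\alpha_j^2=1$, so $\nabla L(W^*)=0$. By (b), $\bar a_j\ge\alpha_j^{-2}+c$. The matrix $\nabla^2\phi(\alpha_je_j)$ is diagonal. Its $j$-th entry is nonnegative, and its other entries equal $\bar a_j$. Hence

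$$Q(\Delta)\ge\sum_j\frac{\Delta_{jj}^2}{\alpha_j^2}+\sum_{j<k}\Big(\frac{\Delta_{jk}}{\alpha_j}+\frac{\Delta_{kj}}{\alpha_k}\Big)^2+c\sum_{j\ne k}\Delta_{jk}^2\ge c|\Delta|^2.$$

The Hessian is bounded and $C$-Lipschitz in a ball of constant radius around $W^*$. Distinct matrices $SW^*$ are at distance at least $1$. Part (i) follows by symmetry.

**Step 2: approximate critical points.** Let $Z=W^{-\top}$, $G=\nabla L(W)$ and $\delta=|G|\le c_2d^{-3/2}$. We will choose a small constant $c_1$, and then a much smaller $c_2$.

Since $\Gamma(w_j)=1+\langle G_j,w_j\rangle$, (A.1) gives $|w_j|\le10$. So Lemma A.1 applies, and

$$Z_{jk}=a_{jk}W_{jk}-G_{jk}.\tag{A.3}$$

Put $P_{jk}=a_{jk}W_{jk}^2\asymp W_{jk}^2$. All row and column sums of $(W_{jk}Z_{jk})$ equal one. By (A.3), the norm $b$ of any column of $W$ satisfies $cb^2\le1+\delta b$, so $b\le C$. Therefore all row and column sums of $P$ are $1+O(\delta)$.

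Write $Z=\mathrm{diag}(\bar a_j)W-R-G$. By (b), $|R_{jk}|\le CW_{jk}^2$. The absolute row and column sums of $R$ are thus bounded, and $\|R\|\le C$. Now $W^\top Z=I$ gives $c\|W\|^2\le1+C\|W\|$. It follows that $\|W\|\le C$, and then that $\|Z\|\le C$.

**Step 3: every row has a pure entry.** Call an entry *pure* if $P_{jk}\ge1-c_1/d$. No row or column contains two pure entries.

Suppose that every row contains one. If $(j,k)$ is pure, then $|w_j-W_{jk}e_k|\le C\sqrt{c_1/d}$. Hence $|\Gamma(W_{jk}e_k)-1|\le C\sqrt{c_1/d}$. By convexity of $\phi$, the ratio $\Gamma(te_k)/t$ is nondecreasing for $t>0$, so $|\Gamma(te_k)-1|\ge|t/\alpha_k-1|$. Thus $w_j$ is within $C\sqrt{c_1/d}$ of $\pm\alpha_ke_k$.

Summing over rows gives $|W-SW^*|\le C\sqrt{c_1}\le r$ for some $S$. Strong convexity now yields the first alternative in (ii).

**Step 4: choice of the pivot.** Otherwise, some row has no pure entry. Among all entries that are not pure, choose one that minimizes $a_{jk}/\bar a_j$. Relabel the rows and the sources so that it is $(1,1)$, and write

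$$\omega=W_{11},\qquad a=a_{11},\qquad\bar a=\bar a_1,\qquad w'=w_1-\omega e_1.$$

A row without a pure entry has an entry with $P_{jk}\ge1/(2d)$. By (b) and minimality, $1-a/\bar a\ge c/d$. Applying (b) again gives $P_{11}\ge c_3/d$, where $c_3$ does not depend on $c_1$.

Take $c_1\le c_3/2$. Row 1 and column 1 of $P$ sum to $1+O(\delta)$, so neither contains a pure entry. Minimality therefore gives

$$a_{1k}\ge a\quad\text{for all }k,\qquad a\,\bar a_j\le\bar a\,a_{j1}\quad\text{for all }j.\tag{A.4}$$

Define

$$q=1-\omega Z_{11}=\sum_{k>1}W_{1k}Z_{1k}=\sum_{j>1}W_{j1}Z_{j1}.$$

Then $q=1-a\omega^2+O(\delta)\ge c_1/(2d)$. By (A.3), $c|w'|^2\le\sum_{k>1}P_{1k}\le q+\delta|w'|$, so $|w'|\le C\sqrt q$. The same argument applies to column 1. Consequently,

$$\sum_{k>1}P_{1k}=q+O(\delta\sqrt q),\qquad\sum_{j>1}P_{j1}=q+O(\delta\sqrt q).\tag{A.5}$$

**Step 5: a direction of negative curvature.** Set

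$$\Delta_1=e_1-Z_{11}w_1=qe_1-Z_{11}w',\qquad\Delta_j=-aW_{j1}w_1\quad(j>1).$$

Then $|\Delta|^2\le Cq$. The only nonzero entries of $\Delta W^{-1}$ are $Z_{j1}$ at $(1,j)$ and $-aW_{j1}$ at $(j,1)$, for $j>1$. Hence

$$\mathrm{tr}\big((\Delta W^{-1})^2\big)=-2aq.\tag{A.6}$$

For the first row, (A.3) gives $Z_{11}^2=a(1-q)+O(\delta)$. By (c) with $k=1$ and (A.5),

$$\begin{aligned}\Delta_1^\top\nabla^2\phi(w_1)\Delta_1&\le aq^2+Z_{11}^2\sum_{k>1}P_{1k}-(\bar a-a+c\omega^2)q^2\\&=aq-(\bar a-a)q^2-c\omega^2q^2+O(\delta\sqrt q).\end{aligned}\tag{A.7}$$

For the other rows, (c) gives $\nabla^2\phi(w_j)\preceq\mathrm{diag}(a_{j1},\dots,a_{jd})$. Using (a), (A.4) and (A.5),

$$\begin{aligned}\sum_{j>1}\Delta_j^\top\nabla^2\phi(w_j)\Delta_j&\le a^2\sum_{j>1}W_{j1}^2\big(a_{j1}\omega^2+\bar a_j|w'|^2\big)\\&\le\Big(\sum_{j>1}P_{j1}\Big)\Big(a^2\omega^2+\bar a\sum_{k>1}P_{1k}\Big)\\&=aq+(\bar a-a)q^2+O(\delta\sqrt q).\end{aligned}\tag{A.8}$$

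Adding (A.6), (A.7) and (A.8) gives

$$Q(\Delta)\le-c\omega^2q^2+C\delta\sqrt q.$$

Both $q$ and $\omega^2$ are at least $c/d$. One of them is at least $c$, because $q+a\omega^2=1+O(\delta)$. Thus $\omega^2q^{3/2}\ge cd^{-3/2}$ and $\omega^2q\ge c/d$. For small $c_2$, we conclude that $Q(\Delta)/|\Delta|^2\le-c\omega^2q\le-c/d$. □

### A.2 Proof of Theorem 4.6

Let $\phi_n(w)=n^{-1}\sum_i\psi(w^\top x_i)$ and $\varsigma=C\sqrt{d\log n/n}$. Corollary 4.4 and Theorems 4.6 and 4.7 are all proved on the event of the next lemma.

**Lemma A.2.** If $n\ge Cd^5\log n$, the following hold with probability at least $1-1/n$.

(a) $\max_i|x_i|^2\le Cd\log^2n$. For all $|w|\le n$, the gradient and the Hessian of $\phi_n$ are within $\varsigma$ of their expectations, in Euclidean and operator norm respectively.

(b) For all $w$, we have $|\nabla\phi_n(w)|\le C$, $0\preceq\nabla^2\phi_n(w)\preceq CI$ and $\langle\nabla\phi_n(w),w\rangle\ge c|w|-C$. Also $F(W)\ge c|W|-Cd$.

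(c) If $\|W\|,\|W^{-1}\|\le C$ and $|W'-W|\le c$, then $\|\nabla^2F(W')-\nabla^2F(W)\|\le C(|W'-W|+\varsigma)$.

Fix $\delta_0=cd^{-3/2}$ so small that Corollary 4.4 gives the following. Any point with $|\nabla F|\le\delta_0$ is either within $r/4$ of a mode, or is well conditioned and has a Hessian eigenvalue at most $-c/d$. Let $\mathcal S$ be the set of points with $|\nabla F|\le\delta_0$ that are not within $r/4$ of a mode.

*Proof of Theorem 4.6.* We bound $\int f^2\,\mathrm d\pi$ on three sets that together have full measure. Write $\mathcal D=\int|\nabla f|^2\,\mathrm d\pi$.

*Near the modes.* By symmetry, $f$ has the same conditional mean on each ball of radius $r$ around a mode. Subtract this mean. The restriction of $\pi$ to each ball is $cn$-strongly log-concave. By the Brascamp–Lieb inequality, these balls contribute at most $C\mathcal D/n$.

*Large gradients.* The density of $\pi$ is $C^2$, and it decays exponentially along with its derivatives. Integration by parts gives

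$$\int f^2\big(n^2|\nabla F|^2-n\,\mathrm{tr}\nabla^2F\big)\mathrm d\pi=2n\int f\langle\nabla f,\nabla F\rangle\,\mathrm d\pi\le\frac{n^2}2\int f^2|\nabla F|^2\mathrm d\pi+2\mathcal D.$$

The Laplacian of $-\log|\det W|$ is $|W^{-1}|^2$, which is at most $|W^{-\top}-\lambda W/n|^2+2\lambda d/n$. Lemma A.2(b) therefore gives $\mathrm{tr}\nabla^2F\le2|\nabla F|^2+Cd^2$. It follows that

$$\int_{|\nabla F|>\delta_0}f^2\,\mathrm d\pi\le\frac{Cd^3}{n^2}\mathcal D+\frac{Cd^5}n\int f^2\,\mathrm d\pi.$$

*Near the saddles.* Let $\rho=c/d$ with $c$ small, and let $U$ be within $\rho$ of $\mathcal S$. By Lemma A.2(c), there is a unit direction $V$ with $\partial_V^2F\le-c/d$ on the ball of radius $\rho$ around $U$. For Lipschitz $h$ supported in this ball, integration by parts gives

$$0\le\int(\partial_Vh-nh\,\partial_VF)^2\,\mathrm d\pi=\int\big[(\partial_Vh)^2+nh^2\partial_V^2F\big]\mathrm d\pi.$$

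Hence $\int h^2\,\mathrm d\pi\le(Cd/n)\int|\nabla h|^2\,\mathrm d\pi$.

Let $\chi(W)$ be proportional to $\prod_{j,k}\cos(\pi dW_{jk}/(2\rho))$ on the cube $[-\rho/d,\rho/d]^{d\times d}$, and zero elsewhere. Normalize it in $L^2$ of Lebesgue measure. It is supported in the ball of radius $\rho$, and $\int|\nabla\chi|^2\le Cd^4/\rho^2\le Cd^6$. Apply the last inequality to $h=f\,\chi(\cdot-U)$ and integrate over all such $U$. This gives

$$\int_{\mathcal S}f^2\,\mathrm d\pi\le\frac{Cd}n\mathcal D+\frac{Cd^7}n\int f^2\,\mathrm d\pi.$$

Add the three bounds. For $n\ge Cd^7$, the multiples of $\int f^2\,\mathrm d\pi$ can be absorbed into the left side. □

### A.3 Proof of Theorem 4.7

Set

$$t_0\approx C_1d\ell,\qquad T=m\eta\approx C_2d\,t_0^4,\qquad\zeta=\frac{c_4\epsilon}{d^3\ell^2},\qquad\nu=Cd\sqrt{\ell/n},$$

with rounding so that $1/\eta$, $t_0$ and $T/t_0$ are integers. The constant in $\eta$ is small. We then choose $C_1$, $C_2$, $1/c_4$, the constant in $B$, and the constant in the lower bound on $n$ large, in that order. In particular, $T\le n$, $1/\eta\le e^{2\ell}$ and $Nm\le e^{4\ell}$.

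We use two events, each of probability at least $1-e^{-\ell}$.

*The batch event* $\mathcal E_1$ is that $\|\nabla^2(F_k-F)(W)\|\le\zeta$ for all $k$ and all $|W|\le n$. The difference $F_k-F$ contains no determinant term, and its Hessian is block diagonal. So it suffices to control the batch averages of $\psi''(w^\top x_i)(u^\top x_i)^2\in[0,Cd\ell^2]$ for $|w|\le n$ and $|u|=1$. Hoeffding's inequality on a net of size $e^{Cd\ell}$ does this when $B\ge Cd^3\ell^5/\zeta^2$. On $\mathcal E_1$, as long as $|W_k|,|\widetilde W|\le n$, the gradient error $\varepsilon_k=\widetilde\nabla_k-\nabla F(W_k)$ satisfies

$$|\varepsilon_k|\le\zeta|W_k-\widetilde W|.\tag{A.9}$$

*The noise event* $\mathcal E_2$ is that

$$\Big|\sqrt{2\eta/n}\sum_{k\le j<k'}\Xi_j\Big|\le\nu\sqrt{\eta(k'-k)}\qquad\text{for all }0\le k<k'\le Nm.$$

Its probability bound follows from Gaussian concentration and a union bound.

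**Lemma A.3.** Outside an event of probability $4e^{-\ell}$, both $\mathcal E_1$ and $\mathcal E_2$ hold, and some iterate of the first epoch is within $r/4$ of a mode.

**Lemma A.4.** On the event of Lemma A.3, all iterates of the last epoch, including its snapshot, are within $C\nu$ of that mode.

**Lemma A.5.** For any constant $r_1\le r$, the balls of radius $r_1$ around the modes have total posterior mass at least $1-e^{-cn}$.

We also use Theorem 1 of Vempala and Wibisono (2019). Suppose that a target on $\mathbb R^D$ is $\mu$-strongly log-concave with an $M$-smooth potential. Then the unadjusted Langevin algorithm with step size $h\le\mu/(4M^2)$ satisfies

$$\mathrm{KL}_k\le e^{-\mu hk}\,\mathrm{KL}_0+8hDM^2/\mu,\tag{A.10}$$

where $\mathrm{KL}_k$ is the divergence of the law of the $k$-th iterate from the target.

*Proof of Theorem 4.7.* Let $k_1=Nm-\lceil C\ell/\eta\rceil$, which lies in the last epoch. Condition on all batches and on the noise before step $k_1$. Suppose that $\mathcal E_1$ holds, and that $W_{k_1}$ and the last snapshot are within $C\nu$ of one mode. Denote this mode by $\widehat W$.

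We first extend $F$ from a neighborhood of $\widehat W$. Let $F_{\rm quad}$ be its second-order Taylor polynomial there. Let $\chi$ be a smooth radial cutoff that equals one within distance $r_1$ of $\widehat W$ and zero beyond $2r_1$. Put

$$\overline F=F_{\rm quad}+\chi\,(F-F_{\rm quad}).$$

By Lemma A.2(c), the second term has Hessian norm at most $C(r_1+\varsigma)$. For a small constant $r_1$, we get $cI\preceq\nabla^2\overline F\preceq CI$ everywhere. The law $\overline\pi\propto e^{-n\overline F}$ gives mass at least $1-e^{-cn}$ to the ball of radius $r_1$, on which it is proportional to $\pi$.

Start an auxiliary chain at $W_{k_1}$ with the same noise. It uses the SVRG-LD drift when it is within $C\nu$ of $\widehat W$, and the drift $-\nabla\overline F$ elsewhere. By (A.9), its drift always differs from $-\nabla\overline F$ by at most $C\zeta\nu$. The chain rule bounds its divergence from the exact-gradient chain for $\overline F$ by

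$$\sum_{k\ge k_1}\frac{n\eta}4(C\zeta\nu)^2\le Cd^2\ell^2\zeta^2\le\epsilon^2/100.$$

After one step, the exact-gradient chain is Gaussian, and its divergence from $\overline\pi$ is at most $Cn\nu^2+Cd^2\log(1/\eta)\le Cd^2\ell$. Apply (A.10) with $h=\eta/n$ and $\mu\asymp M\asymp n$. The final divergence is at most $e^{-2\ell}+C\eta d^2\le\epsilon^2/100$.

By Pinsker's inequality, the last point of the auxiliary chain is within total variation $\epsilon/2$ of $\pi$ conditioned on the ball. A uniform element of $\mathcal G$ turns this conditional law into $\pi$ conditioned on the union of the balls.

By Lemmas A.3 and A.4, our supposition holds and the auxiliary chain equals SVRG-LD outside an event of probability $4e^{-\ell}$. With Lemma A.5, the total error is at most $\epsilon/2+8e^{-\ell}+e^{-cn}\le\epsilon$. The full-gradient version is the case $F_k=F$. □

## B Proof of Corollaries and Proposition 4.5

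*Proof of Corollary 4.4.* On matrices with rows of norm at most $C$, Lemma A.2(a) gives

$$|\nabla F-\nabla L|\le C\sqrt d\,\varsigma,\qquad\|\nabla^2F-\nabla^2L\|\le C\varsigma.$$

By the condition on $n$, these bounds are small multiples of $d^{-3/2}$ and $d^{-1}$. Hence $F$ is strongly convex within distance $2r$ of $W^*$. It has a critical point $\widehat W$ within $C\sqrt d\,\varsigma\le r$ of $W^*$. Symmetry gives (i).

For (ii), suppose that $|\nabla F(W)|\le cd^{-3/2}$. Pair the $j$-th row of the gradient with $w_j$. This gives $\langle\nabla\phi_n(w_j),w_j\rangle\le1+|\nabla F(W)|\,|w_j|$, so $|w_j|\le C$ by Lemma A.2(b). Theorem 4.3(ii) therefore applies to $W$.

In its first alternative, $W$ lies within $r$ of some $S\widehat W$, and strong convexity gives $|W-S\widehat W|\le C|\nabla F(W)|$. In its second alternative, the negative eigenvalue persists for $F$. □

*Proof of Corollary 4.8.* Algorithm 1 takes $Nm$ steps and evaluates $N(n+2mB)$ component gradients. Substituting the parameters of Theorem 4.7 gives both bounds. □

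*Proof of Proposition 4.5.* Let $O$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, with indices modulo 7. It is orthogonal. Any two of its rows, and any two of its columns, share exactly two nonzero positions.

We claim that $O$ is a strict local minimizer of the entrywise norm $\|\cdot\|_1$ on the orthogonal group. A tangent vector $\Delta$ is orthogonal to $\mathrm{sign}(O)=2O$. So the directional derivative of $\|\cdot\|_1$ equals the $\ell_1$ norm of $\Delta$ outside the support of $O$. It suffices to show that a tangent vector of the form $\Delta_{ik}=O_{ik}y_{ik}$ is zero.

Suppose that rows $i,j$ share columns $k,l$. Linearizing the orthogonality of these rows and of these columns gives

$$y_{ik}+y_{jk}=y_{il}+y_{jl},\qquad y_{ik}+y_{il}=y_{jk}+y_{jl}.$$

Hence $y_{ik}=y_{jl}$. Writing $y_a(i)=y_{i,i+a}$, we obtain

$$y_1(i)=y_1(i+1),\quad y_0(i)=y_1(i+3),\quad y_2(i)=y_0(i+1),\quad y_4(i)=y_0(i+2).$$

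Thus $y$ is constant on the support. The row norm constraint forces $y=0$, which proves the claim.

Now take $A=I$. Let each source be $N(0,1)$ with probability $1-p$ and $N(0,b^2/p^2)$ with probability $p$. Since $\psi(y)=|y|+O(1)$, as $p\to0$ the objective converges locally uniformly on invertible matrices to

$$L_b=L_0+b\sqrt{2/\pi}\,\|\cdot\|_1,$$

where $L_0$ is the objective for standard normal sources. By Hadamard's inequality, the minimizers of $L_0$ are exactly the orthogonal matrices multiplied by a fixed $\alpha>0$.

Take a small closed ball around $\alpha O$ that contains no singular matrix and no separating matrix. On its boundary, the compact set $\{\|W\|_1\le\|\alpha O\|_1\}$ contains no minimizer of $L_0$. For small $b>0$, we therefore have $L_b>L_b(\alpha O)$ on the whole boundary. This strict inequality persists for $L$ when $p$ is small. Hence $L$ has a local minimizer inside the ball. □

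## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

For an integrable random variable $Y\ge0$ and $t>0$, define

$$\mathcal M(Y,t)=\inf_{b\in\mathbb R}\mathbb E\frac{(Y-b)^2}{(Y+t)^{3/2}}+\mathrm{Cov}\big(Y,(Y+t)^{-1/2}\big).$$

This is a functional of the law of $Y$. The first term is nonnegative and the second is nonpositive.

**Lemma C.1.** Let $Y=\beta E+Y'$, where $\beta>0$ and $E$ is standard exponential. Let $Y'$ be independent of $E$ and equal to a nonnegative constant plus an integrable sum of independent exponential variables. Then $\mathcal M(Y,t)\ge0$ for all $t>0$. If $t\ge\beta/100$, then $\mathcal M(Y,t)\ge c\beta^2\,\mathbb E(t+Y')^{-3/2}$ for an absolute constant $c>0$.

*Proof of Lemma A.1.* Let $\xi$ be standard normal. The standard logistic law is that of $\sqrt{v_0}\,\xi$, where $v_0=\sum_{l\ge1}2E_l/l^2$ is independent of everything else. Since $\psi''$ is twice the logistic density,

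$$g(t):=\mathbb E\,\psi''(\sqrt t\,\xi)=\sqrt{2/\pi}\;\mathbb E(t+v_0)^{-1/2}.\tag{C.1}$$

So $g$ and $-g'$ are positive and decreasing. Also $g(0)=1/2$ and $|g'|\le\sup|\psi''''|/2$.

Let $X=\sum_lw_l^2v_l$. Given the $v_l$, the variable $w^\top s$ is $N(0,X)$. Moreover, $\frac{\mathrm d}{\mathrm dt}\mathbb E\,\psi(\sqrt t\,\xi)=g(t)/2$. Set $a_k=\mathbb E[v_kg(X)]$ and $\bar a=\mathbb Eg(X)$. Differentiation gives $\partial_k\phi=a_kw_k$ and

$$u^\top\nabla^2\phi(w)u=\sum_la_lu_l^2-\sqrt{2/\pi}\;\mathbb E\frac{(\sum_lu_lw_lv_l)^2}{(X+v_0)^{3/2}}.\tag{C.2}$$

The variable $v_k$ has mean one, variance at most one, and density at most $1/\theta$. By Markov's inequality, the event $\{v_k\ge\theta/4,\ X\le C\}$ has probability at least $1/2$. This gives $a_k\ge c$.

Let $\tilde v$ be an independent copy of $v_k$, and let $X'=X-w_k^2v_k$. Then

$$\bar a-a_k=\tfrac12\mathbb E\big[(v_k-\tilde v)\big(g(X'+w_k^2\tilde v)-g(X'+w_k^2v_k)\big)\big].$$

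The integrand is nonnegative and at most $Cw_k^2(v_k-\tilde v)^2$. It is at least $cw_k^2$ on the event $\{|v_k-\tilde v|\ge\theta/4;\ v_k,\tilde v,X'\le C\}$, which has probability at least $1/4$. This proves (a) and (b).

Part (c) follows from (C.2) if $u_kw_k=0$. Otherwise put $Y=w_k^2v_k$ and $t=X'+v_0$, and condition on all $v_l$ with $l\ne k$, including $v_0$. Then $\sum_lu_lw_lv_l=(u_k/w_k)(Y-b)$, where $b$ is conditionally constant. By (C.1),

$$\bar a-a_k=-\sqrt{2/\pi}\;w_k^{-2}\,\mathbb E\,\mathrm{Cov}\big(Y,(Y+t)^{-1/2}\mid t\big).$$

The term subtracted in (C.2) is therefore at least

$$u_k^2\Big(\bar a-a_k+\sqrt{2/\pi}\;w_k^{-2}\,\mathbb E_t\,\mathcal M(Y,t)\Big).$$

Apply Lemma C.1 with $\beta=w_k^2\beta_{k1}\in[\theta w_k^2,100]$. We have $\mathbb P(v_0\ge1)\ge e^{-1/2}$, so the event $\{t\ge1,\ t+Y'\le C\}$ has probability at least $1/2$. Hence $\mathbb E_t\,\mathcal M(Y,t)\ge cw_k^4$, which proves (c). □

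### C.2 Proof of Lemma A.2

*Proof.* We have $\mathbb Ee^{\pm s_k}=\mathbb Ee^{v_k/2}\le e$. Thus $|x|^2\le Cd\log^2n$ except with probability $n^{-4}$. For $|u|=1$, truncate the variables

$$\psi'(w^\top x)\,u^\top x\qquad\text{and}\qquad\psi''(w^\top x)(u^\top x)^2$$

to this event. Their means change by $O(n^{-2})$. The truncated variables have variance at most $C$, are bounded by $Cd\log^2n$, and are $Cn$-Lipschitz in $(w,u)$.

An $n^{-3}$-net of $\{|w|\le n,\ |u|=1\}$ has at most $e^{Cd\log n}$ points. Bernstein's inequality and a union bound show that, except with probability $n^{-2}$, the uniform deviation is at most

$$C\sqrt{d\log n/n}+Cd^2\log^3n/n\le\varsigma.$$

This proves (a).

Taking $w=0$ in (a) gives $n^{-1}\sum_ix_ix_i^\top\preceq CI$. The first two claims of (b) follow, since $|\psi'|\le1$ and $0\le\psi''\le1/2$. By (A.1) and (a), the radial derivative of $\phi_n$ is at least $c$ on a sphere of large constant radius. Convexity extends this bound outward, and the radial derivative is nonnegative everywhere. This gives the third claim and $\phi_n(w)\ge c|w|-C$. Hadamard's inequality now gives

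$$F(W)\ge\sum_j\big(c|w_j|-C-\log|w_j|\big)\ge c|W|-Cd.$$

Part (c) follows from (a), because $\nabla^2L$ is $C$-Lipschitz near well-conditioned matrices. □

### C.3 Proof of Lemma A.3

*Proof.* Write $G_k=\nabla F(W_k)$. The maximal inequality for exponential martingales shows that, except with probability $e^{-\ell}$,

$$\sqrt{2\eta/n}\sum_{j<k}\langle G_j,\Xi_j\rangle\le\frac\eta4\sum_{j<k}|G_j|^2+\frac{4\ell}n\qquad\text{for all }k.\tag{C.3}$$

In Steps 1 to 3, assume (C.3), $\mathcal E_1$ and $\mathcal E_2$. Let $k^*$ be the first index with $|W_k|>C_3d$, where $C_3$ is a large constant depending only on $\theta,\kappa$. For $k<\min(k^*,m)$, (A.9) gives $|\varepsilon_k|\le2C_3d\zeta$.

**Step 1: the iterates avoid singular matrices.** For these $k$, the drift is $W_k^{-\top}$ plus a term of norm at most $b=C\sqrt d$. Take $b\ge\kappa$ and set $\sigma_0=1/(6b)$.

Consider a block of $1/\eta$ steps whose first iterate has least singular value at least $\sigma_0$. Let $U_k$ be $W_k$ minus the noise accumulated in this block, so $|U_k-W_k|\le\nu$.

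Suppose that $\sigma_{\min}(U_k)\ge\sigma$, where $\sigma\in[\sigma_0,2\sigma_0]$. Then $\|W_k^{-1}-U_k^{-1}\|\le2\nu/\sigma_0^2\le b$. The map $U\mapsto U+\eta U^{-\top}$ sends each singular value $s$ to $s+\eta/s$. This is increasing for $s\ge\sigma_0$, because $\eta\le\sigma_0^2$. Hence

$$\sigma_{\min}(U_{k+1})\ge\sigma+\eta/\sigma-2\eta b\ge\sigma+\eta b.$$

So $\sigma_{\min}(U_k)\ge\sigma_0$ throughout the block, and $\sigma_{\min}(U_k)\ge2\sigma_0$ at its end. Induction over blocks gives $\sigma_{\min}(W_k)\ge\sigma_0/2$ for $k\le\min(k^*,m)$. Each step has operator norm at most $\sigma_0/4$. Thus $\|\nabla^2F\|\le Cd$ on the segments between these iterates.

**Step 2: an energy bound.** Taylor's inequality, $\eta\le c/d$ and $\mathcal E_2$ give

$$F(W_{k+1})\le F(W_k)-\frac\eta2|G_k|^2+\sqrt{2\eta/n}\,\langle G_k,\Xi_k\rangle+\eta\big(2|\varepsilon_k|^2+Cd\nu^2\big).$$

The choice of $\zeta$ and the condition $n\ge Cd^7\ell^5$ ensure that

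$$2|\varepsilon_k|^2+Cd\nu^2\le d/T.\tag{C.4}$$

Sum the Taylor inequality, and use (C.3) and $F(W_0)\le Cd$. For $k\le\min(k^*,m)$, we obtain

$$F(W_k)+\frac\eta4\sum_{j<k}|G_j|^2\le Cd,$$

where $C$ does not depend on $C_1,C_2,C_3$. Lemma A.2(b) then gives $k^*>m$ and $\eta\sum_{k<m}|G_k|^2\le Cd$.

**Step 3: a window with little movement.** Divide the first epoch into $T/t_0$ windows of $t_0/\eta$ steps. In one of them, $\eta\sum|G_k|^2\le C/(C_2t_0^3)$. This window contains an iterate with $|G_k|\le\delta_0$. By Cauchy–Schwarz, (C.4) and $\mathcal E_2$, the diameter of its trajectory is at most

$$\rho:=C/(\sqrt{C_2}\,t_0).$$

If that iterate is within $r/4$ of a mode, we are done. Otherwise the window is *stuck*, meaning that it starts at a point $W$ within $\rho$ of $\mathcal S$ and stays within $\rho$ of $W$.

**Step 4: stuck windows are unlikely.** In this step we do not condition on (C.3) or $\mathcal E_2$. Fix batches in $\mathcal E_1$, fix a window, and condition on the past. Suppose that its starting point $W$ is within $\rho$ of $\mathcal S$, and put $H=\nabla^2F(W)$. By Lemma A.2(c), the least eigenvalue of $H$ is $-\mu\le-c/d$. Within distance $\rho$ of $W$,

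$$\|\nabla^2F_k-H\|\le C(\rho+\varsigma)+\zeta\le1/(3t_0).$$

Let $V$ be a unit eigenvector for $-\mu$. Fix all noise in the window except the component $z$ along $V$ of its first Gaussian matrix.

Suppose that two values $z,z'$ both give stuck windows. After one step, the two trajectories differ by $\sqrt{2\eta/n}\,(z-z')V$. They share the snapshot $W_0$. So each later step multiplies their difference by $I-\eta H-\eta R_k$, where $\|R_k\|\le1/(3t_0)$.

We have $\|I-\eta H\|=1+\eta\mu$. The product of the $j=t_0/\eta-1$ factors therefore differs from $(I-\eta H)^j$ in norm by at most $(e^{1/3}-1)(1+\eta\mu)^j$. Hence

$$\tfrac12\sqrt{2\eta/n}\;|z-z'|\,(1+\eta\mu)^j\le2\rho.$$

The stuck values of $z$ thus lie in an interval of length at most $C\sqrt{n/\eta}\;e^{-cC_1\ell}$. For large $C_1$, this interval has Gaussian probability at most $e^{-2\ell}$. There are at most $n\le e^\ell$ windows. Adding the failure probabilities of $\mathcal E_1$, $\mathcal E_2$ and (C.3) proves the lemma. □

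### C.4 Proof of Lemma A.4

*Proof.* Denote the mode by $\widehat W$. Within distance $r$, an exact gradient step contracts the distance to $\widehat W$ by the factor $1-c\eta$. On each block of $1/\eta$ steps, subtract the accumulated noise as in Step 1 above. This changes the iterate by at most $\nu$ and the gradient by at most $C\nu$. Summing a geometric series over blocks gives

$$|W_k-\widehat W|\le e^{-c\eta(k-k_0)}|W_{k_0}-\widehat W|+C\Big(\nu+\max_{k_0\le j<k}|\varepsilon_j|\Big),\tag{C.5}$$

provided that $W_{k_0},\dots,W_{k-1}$ are within $r/2$ of $\widehat W$.

Start at the iterate given by Lemma A.3. Since $|\varepsilon_j|\le Cd\zeta$ by (A.9), induction with (C.5) keeps all later iterates within $r/2$ of $\widehat W$.

Now consider a later epoch. Let $b$ be the distance of its snapshot from $\widehat W$, and let $b'$ be the largest distance during the epoch. By (A.9) and (C.5), $b'\le b+C\nu+C\zeta(b+b')$. So $b'\le2b+C\nu$. The next snapshot is at distance at most

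$$(e^{-cT}+C\zeta)\,b+C\nu\le b/2+C\nu.$$

After $\lceil\log_2n\rceil$ such epochs, $b\le C\nu$. Hence $b'\le C\nu$ in the last epoch. □

### C.5 Proof of Lemma A.5

*Proof.* Let $F^*=F(\widehat W)\le Cd$. The function $F$ tends to infinity at singular matrices and at infinity. So it attains its minimum on the complement of the open balls. The modes are its only local minimizers, so this minimum is attained on one of the bounding spheres. By strong convexity, $F\ge F^*+c$ outside the balls. Lemma A.2(b) then gives

$$\int_{\rm outside}e^{-n(F-F^*)}\le e^{-c(n-1)}\int e^{-(F-F^*)}\le e^{-c(n-1)}(Cd)^{d^2}.$$

On the cube of side $1/(d\sqrt n)$ centered at $\widehat W$, we have $n(F-F^*)\le C$. So the integral over the whole space is at least $c\,(d\sqrt n)^{-d^2}$. The ratio is at most $e^{-cn+Cd^2\log n}\le e^{-cn/2}$. □

## D Proof of the Auxiliary Lemma in Appendix C

*Proof of Lemma C.1.* Write $I_p=\mathbb E(Y+t)^p$. Minimizing over $b$ gives

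$$\mathcal M(Y,t)=2I_{1/2}-I_{-1/2}^2/I_{-3/2}-I_1I_{-1/2}.\tag{D.1}$$

In particular, $\mathcal M(\cdot,t)$ is continuous under $L^1$ convergence and vanishes on constants. Also $\mathcal M(\beta Y,\beta t)=\sqrt\beta\,\mathcal M(Y,t)$.

*One exponential variable.* For $Y=E$, integration by parts gives $I_p=t^p+pI_{p-1}$. Let $z=\sqrt{2t}$, and let $R(z)=e^{z^2/2}\int_z^\infty e^{-y^2/2}\,\mathrm dy$ be Mills' ratio. Then

$$I_{-1/2}=\sqrt2\,R,\qquad I_{1/2}=\sqrt t+R/\sqrt2,\qquad I_{-3/2}=2(1-zR)/\sqrt t,\qquad I_1=t+1.$$

Substituting into (D.1) and using $R'=zR-1$, we find

$$\mathcal M(E,t)=\sqrt t\;\frac{(2-zR)(1-zR)-R^2}{1-zR}=\sqrt t\;\frac{R^3\,(1/R)''}{1-zR}.$$

Sampford (1953) proved that $(1/R)''>0$ on the real line. Hence $\mathcal M(E,t)>0$.

As $t\to\infty$, dominated convergence in the definition of $\mathcal M$ gives

$$t^{3/2}\mathcal M(E,t)\to\mathrm{Var}(E)-\tfrac12\mathrm{Var}(E)=\tfrac12.$$

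By continuity and scaling,

$$\mathcal M(\beta E,t)\ge c\beta^2t^{-3/2}\qquad\text{for }t\ge\beta/100.\tag{D.2}$$

*Independent sums.* We claim that, for independent square-integrable $Y_1,Y_2\ge0$,

$$\mathcal M(Y_1+Y_2,t)\ge\mathbb E_{Y_2}\mathcal M(Y_1,t+Y_2)+\mathbb E_{Y_1}\mathcal M(Y_2,t+Y_1).\tag{D.3}$$

By independence, the covariance terms on the two sides are equal.

For the other terms, tilt the joint law by the weight $K=(Y_1+Y_2+t)^{-3/2}$. The infimum on the left is $\mathbb EK$ times the tilted variance of $Y_1+Y_2$. Since

$$K\propto\int_0^\infty u^{1/2}e^{-u(Y_1+Y_2+t)}\,\mathrm du,$$

the tilted law is a mixture over $u$ of product laws. Both conditional means are nonincreasing in $u$. By Chebyshev's association inequality, $Y_1$ and $Y_2$ have nonnegative tilted covariance.

The infimum on the left is therefore at least $\sum_{i=1}^2\inf_b\mathbb E[K(Y_i-b)^2]$. Allowing $b$ to depend on the other variable can only decrease each term. This proves (D.3).

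By induction and $L^1$ continuity, $\mathcal M$ is nonnegative for every nonnegative constant plus an integrable sum of independent exponential variables. Applying (D.3) to $\beta E+Y'$ and then using (D.2) gives the quantitative bound. □
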